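\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\overset{d}{=}}

\title[A Cram\'er--Raikov theorem for max-stable and max-mixture models]{A Cram\'er--Raikov theorem for three families of max-stable processes and their max-mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A max-mixture model writes a random field as the pointwise maximum of two independent fields. To give its mixing coefficient a model-free meaning, one needs to know all such decompositions. We determine them for three families of stationary isotropic max-stable processes on $\R^d$, $d\geq2$: processes with positive analytic storms without ties, such as the Smith process; extremal-$t$, Schlather and truncated extremal Gaussian processes of Mat\'ern type; and Brown--Resnick processes of Mat\'ern type whose variogram has H\"older second derivatives. If such a process is the maximum of two independent nonnegative fields, on which nothing else is assumed, then both are independent thinnings of its Poisson storms. For the Smith process, factors with a common Fr\'echet margin are again Smith processes, as in Cram\'er's theorem for the normal law. We also find all the factors of the max-mixture of any of these processes with an inverted Smith process, or with other fields without convex corners. The mixing coefficient is then the weight of the greatest max-infinitely divisible factor. The phenomenon is spatial: it fails for the bivariate distributions of the standard models.
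\end{abstract}

\maketitle

\section{Introduction}

Max-stable processes are the limits of normalized pointwise maxima of random fields, and they are the standard models for spatial extremes. By the spectral representation of \citet{dehaan}, such a process is the upper envelope of a Poisson process of random functions, called storms. The usual models differ by the law of the storms, see \citep{smith,schlather,ksh,davison,opitz}. A process $X$ with unit Fr\'echet margins is Asymptotically Dependent (AD) at two sites $s\neq t$ if
\[
\chi(s,t)=\lim_{z\to\infty}\PP\{X(t)>z\mid X(s)>z\}
\]
is positive, and it is Asymptotically Independent (AI) if $\chi(s,t)=0$ for all $s\ne t$.

A max-stable pair is either AD or independent. To allow for intermediate behaviours, \citet{wt} proposed the max-mixture model
\begin{equation}\label{eq:mm}
Z(s)=\max\{aX(s),(1-a)Y(s)\},
\end{equation}
where $X$ is max-stable and $Y$ is an independent AI process. The mixing coefficient $a$ is read as the share of asymptotic dependence in $Z$. It has been estimated by composite likelihood \citep{bacro} and by least squares on the $F$-madogram \citep{ahmed}, and it has been tested \citep{abd17}. In \citep{abd18} it is selected without a parametric model, under identifiability hypotheses that are supported numerically.

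All these works prescribe a class for each of the two components. Whether $a$ is a property of $Z$, or only of the chosen classes, depends on a more basic question: in how many ways can $Z$ be written as the maximum of two independent fields? The question already arises for $a=1$. Can a max-stable process be the max-mixture of two fields that are not max-stable, or not even max-infinitely divisible (max-id)?

For sums, the corresponding questions have classical answers. The independent summands of a normal variable are normal \citep{cramer}, and those of a Poisson variable are shifted Poisson variables \citep{raikov}; see \citep{linnik}. For maxima of random vectors, factors were studied in \citep{zempleni}. For processes, the closest result that we know is that of \citet{wsr}, who describe the decompositions of a max-stable process into components that are \emph{assumed} to be max-stable.

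In this paper we make no assumption on the components. We consider three families of stationary isotropic max-stable processes on $\R^d$, $d\ge2$. They contain the Smith process, the extremal-$t$, Schlather and truncated extremal Gaussian (TEG) processes with any Mat\'ern correlation, and the Brown--Resnick processes with a Mat\'ern variogram of smoothness greater than one. We prove that, in law, the only way to decompose such a process is to share its storms between the two components by independent coin tosses. We then treat \eqref{eq:mm} for a class of fields $Y$ without convex corners, which contains the inverted Smith process. The storms of $X$ are shared in the same way, and $Y$ goes entirely to one side. This covers the mixture of a TEG process and an inverted Smith process, which is the best parametric fit to the rainfall data of \citep{abd17,abd18}. Nondifferentiable Brown--Resnick processes and rough components $Y$ are not covered.

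Raikov's theorem does not apply directly, because a maximum hides storms and a site shows only one of them. Our main idea is to replace each site by a small cluster of sites, in which arbitrarily many storms can be seen at the same time while one storm is counted only once. In the limit, the numbers of visible storms have a multivariate Poisson generating function, to which Raikov's argument applies.

The paper is organized in the following way. Section \ref{sec:models} presents the models. The decomposition theorem and its consequences for the mixing coefficient are in Section \ref{sec:main}, and the theorem is proved in Section \ref{sec:proof}. Section \ref{sec:ex} gives two counterexamples that delimit it. The estimates specific to each model are in Appendix A.

\section{Spatial extremes processes: storms and factors}\label{sec:models}

All fields are nonnegative and indexed by $\R^d$, $d\geq2$. We write $\vee$ for the pointwise maximum and $\eqd$ for equality of the finite-dimensional distributions. If $Z\eqd U\vee V$ with $U$ and $V$ independent, we call $U$ and $V$ \emph{factors} of $Z$. Factors need not be stationary, and no regularity of their paths is assumed.

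\subsection{Max-stable processes}
Throughout, $X$ is a stationary isotropic max-stable process
\[
X(s)=\max_{\varphi\in\Pi}\varphi(s),
\]
where $\Pi$ is a Poisson process of storms $\varphi=uQ$ with intensity $\mu=u^{-2}du\,\nu(dQ)$. The measure $\nu$ is $\sigma$-finite, $\int Q(s)\,d\nu=1$, and $\int\sup_SQ\,d\nu<\infty$ for bounded $S$.

Let $p$ be a measurable function of the storm, with values in $[0,1]$. The \emph{thinning} $X_p$ is the maximum of a Poisson process with intensity $p\,d\mu$, with $\max\emptyset=0$. For a finite set $T$ of sites and $z_t>0$,
\begin{equation}\label{eq:thin}
-\log\PP\{X_p(t)\le z_t,\ t\in T\}=\int p(\varphi)\,\one\{\varphi(t)>z_t\text{ for some }t\in T\}\,\mu(d\varphi).
\end{equation}
Thinnings are max-id, and $X\eqd X_p\vee X_{1-p}$ with independent terms.

Let $\varepsilon$ be a centred continuous Gaussian field with stationary isotropic increments. We say that it is \emph{of Mat\'ern type} if its spectral measure dominates $c(1+\|x\|)^{-m}dx$ for some $c,m>0$. This holds for every Mat\'ern correlation, in particular for the exponential one. We consider the following models.

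\medskip
$\mathbf{M_1}$: the storms are positive and real analytic, and $Q(s)\neq Q(t)$ $\nu$-a.e.\ for each pair $s\neq t$. The main example is the Smith process, where $Q=g(\cdot-R)$, $g$ is the $N(0,\sigma^2I_d)$ density, and the centre $R$ has Lebesgue intensity.

\medskip
$\mathbf{M_2}$: the extremal-$t$ process, $Q=c\max(\varepsilon,0)^v$ with $v\geq1$, or the TEG process, $Q=c\max(\varepsilon,0)\one_{\mathcal A}(\cdot-R)$. Here $\varepsilon$ is stationary and of Mat\'ern type, $\mathcal A$ is a fixed ball centred at $0$, and $R$ has Lebesgue intensity. The Schlather process is the extremal-$t$ process with $v=1$.

\medskip
$\mathbf{M_3}$: the Brown--Resnick process, $Q(s)=\exp\{\varepsilon(s)-\frac12\operatorname{Var}\varepsilon(s)\}$. Here $\varepsilon$ is of Mat\'ern type, and its variogram has second derivatives that are H\"older continuous of some order $\beta\in(0,1]$.

\medskip
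In $\mathbf{M_3}$ only the variogram matters, so we take for $\varepsilon$ the sum of a stationary field with spectral density $c(1+\|x\|)^{-m}$, $m$ large, and an independent remainder. Then, in both $\mathbf{M_2}$ and $\mathbf{M_3}$, the Cameron--Martin space of $\varepsilon$ contains $C_c^\infty(\R^d)$. Hence the finite-dimensional distributions of $\varepsilon$ are nondegenerate, and for linearly independent $e_1,\dots,e_k\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:cm}
\varepsilon=\xi_1e_1+\dots+\xi_ke_k+\varepsilon^\perp,
\end{equation}
where $\xi$ is a nondegenerate Gaussian vector, independent of the continuous Gaussian field $\varepsilon^\perp$.

\subsection{Hybrid models}
A measurable function of a path, or a measurable set of paths, is \emph{local at $s$} if, for every $\delta>0$, it depends only on the values at the points of $s+\mathbb Q^d$ within distance $\delta$ of $s$.

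When $a<1$, the field $Y$ in \eqref{eq:mm} is positive, continuous and independent of $X$, with unit Fr\'echet margins. We make three assumptions on it.
\begin{itemize}
\item $H_1$: $\PP(\sup_SY\le y)>0$ for all bounded $S$ and $y>0$, and $(Y(s),Y(t))$ has full support in $(0,\infty)^2$ for $s\neq t$.
\item $H_2$ (no convex corner): along any given segment, almost surely, $Y$ has finite one-sided derivatives at every point, and the right derivative never exceeds the left one.
\item $H_3$ ($Y$ does not look like a storm): for each $s$ there is a set $\mathcal G_s$ of paths, local at $s$, such that $(1-a)Y\in\mathcal G_s$ a.s.\ and $\mu\{\varphi\in\mathcal G_s,\ \varphi(s)>0\}=0$.
\end{itemize}
Every field with $C^1$ paths satisfies $H_2$. Our main example is the inverted Smith process $Y=\omega(X')$, where $X'$ is a Smith process and $\omega(y)=-1/\log(1-e^{-1/y})$.

\begin{lemma}\label{lem:ims}
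The inverted Smith process satisfies $H_1$--$H_3$, for every $X$ and every $a<1$.
\end{lemma}

\begin{proof}
The map $\omega$ is decreasing. One large storm of $X'$ makes $Y$ small on $S$, and the bivariate Smith density is positive, so $H_1$ holds. On a bounded set, $Y$ is the minimum of finitely many analytic functions $\omega(ug(\cdot-R))$, which gives $H_2$.

Let $\mathcal G_s$ be the set of paths that coincide near $s$ with some function $(1-a)\omega(ug(\cdot-R))$. It contains $(1-a)Y$ a.s. If two such functions are proportional near $s$, they are proportional everywhere. They then have the same minimum point $R$, and the same $u$ because $\log\omega(y)\sim1/y$ as $y\to0$. So for each $Q$ at most one multiple of $Q$ lies in $\mathcal G_s$, and $\mu(\mathcal G_s)=0$.
\end{proof}

\section{Factors of spatial max-stable and max-mixture models}\label{sec:main}

\begin{theorem}\label{thm:main}
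Let $X$ be one of the models $\mathbf{M_1}$--$\mathbf{M_3}$. Let $Z$ be given by \eqref{eq:mm}, where either $a=1$, or $0<a<1$ and $Y$ satisfies $H_1$--$H_3$. Let $U$ and $V$ be independent nonnegative fields. Then $Z\eqd U\vee V$ if and only if, possibly after exchanging $U$ and $V$,
\[
U\eqd\max\{aX_{1-p},(1-a)Y\}\qquad\text{and}\qquad V\eqd aX_p
\]
for some measurable $p$ with values in $[0,1]$, where $X_{1-p}$ is independent of $Y$. In particular, every factor of $X$ is a thinning of $X$, and is max-id.
\end{theorem}

The proof is given in Section \ref{sec:proof}. We first derive two consequences. For $a=1$, the first one is the exact counterpart of Cram\'er's theorem.

\begin{cor}\label{cor:cramer}
In Theorem \ref{thm:main}, let $X$ be a Smith process. Suppose that $Z\eqd\max\{cX',(1-c)Y'\}$, where $0<c<1$ and $X'$, $Y'$ are independent fields with unit Fr\'echet margins. Then at least one of $X'$ and $Y'$ has the law of $X$. If $a=1$, both have.
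\end{cor}

\begin{proof}
It suffices to show that if $\PP\{X_p(s)\le z\}=e^{-b/z}$ for all $s$ and $z$, then $p=b$ a.e., for then $X_p\eqd bX$. Let $q(x,R)=p(e^xg(\cdot-R))$, and let $N$ have density $g$. Computing the density of $\log\varphi(s)$ under $p\,d\mu$ gives
\[
\E\,q(x-\log g(N),s-N)=b\quad\text{for a.e. }(x,s)\in\R^{1+d}.
\]
So the convolution of the bounded function $q-b$ with the law of $(\log g(N),N)$ vanishes. Up to a factor of modulus one, the characteristic function of this law is
\[
(\theta,h)\mapsto(1+i\theta)^{-d/2}\exp\Big\{-\frac{\sigma^2\|h\|^2}{2(1+i\theta)}\Big\},
\]
which has no zero. A further convolution with a Gaussian density gives an integrable kernel with the same two properties. Its translates span a dense subspace of $L^1$ by Wiener's Tauberian theorem, so $q=b$ a.e.
\end{proof}

The second consequence characterizes the mixing coefficient in two ways. Each of them leaves one component completely free.

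\begin{cor}\label{cor:a}
In Theorem \ref{thm:main}, let $a<1$. The max-id factors of $Z$ are exactly the fields $aX_p$. Suppose moreover that $Z\eqd\max\{cX',(1-c)Y'\}$, where $0<c<1$ and $X'$, $Y'$ are independent fields with unit Fr\'echet margins.
\begin{itemize}
\item[(i)] If $X'$ is max-id, then $c\le a$. If $c=a$, then $X'\eqd X$ and $Y'\eqd Y$.
\item[(ii)] If $Y'$ is AI, then $c=a$, $X'\eqd X$ and $Y'\eqd Y$.
\end{itemize}
Both assertions of {\rm(i)} assume that $X'$ is max-id.
\end{cor}

\begin{proof}
Suppose that $W=\max\{aX_p,(1-a)Y\}$ is max-id. Then $W\eqd W_1\vee\dots\vee W_n$, where the $W_i$ are i.i.d.\ factors of $Z$ with $\PP\{W_i(s)\le z\}\geq e^{-1/(nz)}$. For $n>1/(1-a)$, this bound and Theorem \ref{thm:main} force $W_i$ to be a thinning of $aX$. Then $W$ coincides near $s$ with a storm, and $W\notin\mathcal G_s$ a.s. But $W$ coincides near $s$ with $(1-a)Y$ with positive probability. This contradiction proves the first claim.

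In (i) we thus have $cX'\eqd aX_p$, so that $c\le a$. If $c=a$, then $p=1$ a.e.\ on each set $\{\varphi(s)>0\}$, and $X'\eqd X$. Dividing distribution functions gives $Y'\eqd Y$.

In (ii), the field $(1-c)Y'$ has the law of $aX_p$ or of $\max\{aX_p,(1-a)Y\}$. So $aX_p$ has margins $e^{-b/z}$, with $b=1-c$ or $b=a-c$ respectively. Let $\theta_X$ be the extremal coefficient function of $X$. Then
\[
\int p\,\one\{a\varphi(s)>z,\ a\varphi(t)>z\}\,d\mu\ \geq\ \frac bz-\mu\{a\varphi(s)>z\geq a\varphi(t)\}=\frac{b-a(\theta_X(t-s)-1)}{z}.
\]
Since $\theta_X(h)\to1$ as $h\to0$, the field $Y'$ can be AI only if $b=0$. We are then in the second case, with $c=a$ and $X_p=0$. Hence $Y'\eqd Y$, and $X'\eqd X$ by division.
\end{proof}

\section{Proof of the decomposition theorem}\label{sec:proof}

The ``if'' part of Theorem \ref{thm:main} follows from \eqref{eq:thin}. Assume that $Z\eqd U\vee V$. The storms of $aX$ have intensity $a\mu$. In this section and in Appendix A we absorb the weights, and write $X$, $\mu$, $Y$ for $aX$, $a\mu$, $(1-a)Y$. Thus $Z=X\vee Y$. If $a=1$, then $Y=0$ and we put $\mathcal G_s=\emptyset$. Each argument involves countably many sites, and statements on paths are understood along these sites.

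\subsection{Labels}
We attach to a path $w$ a label $L_s(w)$, local at $s$, which is used only when $w(s)>0$. It equals a symbol $\dagger$ exactly when $w\in\mathcal G_s$. Elsewhere we define it so that, for $\mu$-a.e.\ storm $\varphi=uQ$ with $\varphi(s)>0$,
\[
L_s(\varphi)=\varphi\ \text{ in }\mathbf{M_1},\qquad L_s(\varphi)=u\ \text{ in }\mathbf{M_2},\qquad L_s(\varphi)=\varphi(s)\ \text{ in }\mathbf{M_3}.
\]
This is possible in $\mathbf{M_1}$ because the map from an analytic function to its Taylor coefficients at $s$ is Borel and injective, and so has a Borel inverse. In $\mathbf{M_2}$ we have $\varphi^{1/v}=(cu)^{1/v}\varepsilon$ near $s$, with $v=1$ for the TEG process, and we use the classical fact that a Gaussian path determines its scale. Let $\varepsilon_{(m)}$ be the vector of values of $\varepsilon$ at $m^2$ points of $s+\mathbb Q^d$ within $1/m$ of $s$, and let $\Sigma_m$ be its covariance matrix. Then $m^{-2}\varepsilon_{(m)}^\top\Sigma_m^{-1}\varepsilon_{(m)}\to1$ a.s., by Chebyshev's inequality and the Borel--Cantelli lemma. The same limit applied to $\varphi^{1/v}$ returns $(cu)^{2/v}$. In all three models, the label has no atom under $\mu$.

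\begin{lemma}\label{lem:dom}
Let $W$ be a factor of $Z$ and $y>0$. On a bounded countable set of sites, the law of $W\vee y$ is at most a constant times the law of $Z\vee y$. Consequently, for each site $s$:
\begin{itemize}
\item[(a)] $W$ is a.s.\ continuous at $s$. On $\{W(s)>0\}$, $W(s)$ has no atom and $L_s(W)$ has no atom other than $\dagger$.
\item[(b)] A.s.\ on $\{W(s)>0\}$, for $t$ close enough to $s$, $L_t(W)=\dagger$ if and only if $L_s(W)=\dagger$. In $\mathbf{M_1}$, moreover, $L_t(W)=L_s(W)$.
\item[(c)] In $\mathbf{M_1}$, on $\{W(s)>0,\ L_s(W)\neq\dagger\}$, the law of $\varphi=L_s(W)$ is absolutely continuous with respect to $\mu$. Almost surely $W\geq\varphi$, and $W(t)=\varphi(t)$ if and only if $W(t)>0$ and $L_t(W)=\varphi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W'$ be the other factor and $S$ the set of sites. For a measurable set $\mathcal B$ of functions on $S$,
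\[
\PP(W\vee y\in\mathcal B)\,\PP(\sup\nolimits_SW'\le y)\le\PP(Z\vee y\in\mathcal B),
\]
and $\PP(\sup_SW'\le y)\geq\PP(\sup_SZ\le y)>0$. This is the first claim.

Only finitely many storms exceed a positive level on a bounded set. Almost surely they are continuous at $s$, and there is no tie at $s$. Hence $Z$ coincides near $s$ with a single storm or with $Y$, and (a)--(c) hold for $Z$. They pass to $W$ by the first claim on letting $y\downarrow0$, since $W$ and $W\vee y$ have the same label at $t$ when $W(t)>y$.
\end{proof}

\subsection{Splitting the sites}
Fix distinct sites $s_1,\dots,s_k$, and write $[k]=\{1,\dots,k\}$. Fix also sets of labels $A_1,\dots,A_k$ that do not contain $\dagger$. In $\mathbf{M_1}$ they are any disjoint Borel sets, possibly empty. In $\mathbf{M_2}$ and $\mathbf{M_3}$, each $A_j$ is the set of all labels other than $\dagger$.

A \emph{design} is a union $T$ of disjoint clusters $T_j=\{t_{j1},\dots,t_{jn}\}$, $j\in[k]$. The sites $t_{ji}$ and $t_{j,i+1}$ are called neighbours. A subset of $T$ is \emph{sparse} if it contains no two neighbours. It is \emph{simple over} $C\subset[k]$ if it has one site in each $T_j$, $j\in C$, and no other site. For $J\subset T$, let $E_J$ be the set of paths such that, for each $j$, the labels at the sites of $J\cap T_j$ are distinct and belong to $A_j$. For $\emptyset\neq B\subset T$ and $z\in\R^T$, define $\lambda(B;z)$ by
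\[
\lambda(B;z)\,dz_B=\mu\{\varphi\in E_B,\ \log\varphi_B\in dz_B,\ \log\varphi_{T\setminus B}\le z_{T\setminus B}\}.
\]
Densities of this kind are always taken as a density in $z_B$ times a regular conditional probability.

For $x\in\R^k$ and $f\in\R^T$, let $x+f$ have coordinates $x_j+f_t$, $t\in T_j$. Evaluating $\lambda$ at $x+f$, put
\[
\Lambda_C(x)=\sum_{B\text{ simple over }C}\lambda(B),\qquad
D(x)=\max_{t\in T}\sum_{B\ni t,\ B\text{ simple}}\lambda(B)+\sum_{B\text{ sparse, not simple}}\lambda(B).
\]
The defect $D$ is small when the storms are spread evenly over each cluster, and one storm is rarely counted twice in a cluster. The following lemma is proved in Appendix A.

\begin{lemma}\label{lem:split}
For every design, the densities $\lambda(B;\cdot)$ exist and are locally bounded. For every compact cube $I\subset\R^k$ there is $K<\infty$ with the following property. For every $\eta>0$, there are a design with each $T_j$ within distance $\eta$ of $s_j$, and a set of vectors $f\in[-\eta,\eta]^T$ of positive Lebesgue measure, for which
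\[
\Lambda_C\le K\ \text{ a.e.\ on $I$ for all $C\neq\emptyset$},\qquad\int_ID(x)\,dx\le\eta.
\]
\end{lemma}

For $W\in\{U,V,Z\}$, let $F_W(z)=\PP(\log W_T\le z)>0$. Define $r_W(\emptyset;z)=1$ and
\[
F_W(z)\,r_W(J;z)\,dz_J=\PP\{W\in E_J,\ \log W_J\in dz_J,\ \log W_{T\setminus J}\le z_{T\setminus J}\}.
\]

\begin{lemma}\label{lem:id}
These densities exist. For a.e.\ $z\in\R^T$ and all $J\subset T$,
\begin{equation}\label{eq:id}
\sum_{J'\subset J}r_U(J')\,r_V(J\setminus J')=r_Z(J)=\sum_{\pi}\prod_{B\in\pi}\lambda(B),
\end{equation}
where $\pi$ runs over the partitions of $J$. In particular $r_U\le r_Z$ and $r_V\le r_Z$.
\end{lemma}

\begin{proof}
The second equality is the usual formula for hitting scenarios \citep{dombry}, with labels added. If $Z\in E_J$, each site of $J$ is won by a storm, since $\dagger\notin A_j$. Let $\pi$ group the sites won by the same storm. Different storms have a.s.\ different labels, so $Z\in E_J$ if and only if the storm of each block $B$ lies in $E_B$. By the Mecke formula, these storms contribute $\prod_B\lambda(B;z)\,dz_J$, while the other storms and $Y$ contribute $F_Z(z)$.

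The densities $r_U$ and $r_V$ now exist by Lemma \ref{lem:dom}. By part (a) of that lemma, each site of $J$ is won strictly by $U$ or by $V$, the label of $U\vee V$ is that of the winner, and $U$ and $V$ a.s.\ share no label other than $\dagger$. So if $J'$ is the set won by $U$, then $U\vee V\in E_J$ if and only if $U\in E_{J'}$ and $V\in E_{J\setminus J'}$. By independence, this case has density $F_Ur_U(J')\,F_Vr_V(J\setminus J')$. We sum over $J'$ and divide by $F_Z=F_UF_V$.
\end{proof}

\subsection{Positivity of the cumulants}
For $\emptyset\neq C\subset[k]$, define
\begin{equation}\label{eq:kappa}
R_W(C;x)=\sum_{J\text{ simple over }C}r_W(J;x+f),\qquad
\kappa_W(C;x)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{C'\in\pi}R_W(C';x),
\end{equation}
where $\pi$ runs over the partitions of $C$.

\begin{lemma}\label{lem:raikov}
For all $K,\theta>0$ there is $\eta_0=\eta_0(k,K,\theta)>0$ such that, for every design, the following holds. If \eqref{eq:id} holds at $x+f$, all $\Lambda_C(x)\le K$ and $D(x)\le\eta_0$, then $\kappa_V(C;x)\geq-\theta$ for all $C$.
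\end{lemma}

\begin{proof}
For $w\in\mathbb C^k$, write $w^J=\prod_jw_j^{|J\cap T_j|}$ and $w^C=\prod_{j\in C}w_j$. Consider the polynomials
\[
G_W(w)=\sum_{J\text{ sparse}}r_W(J)w^J,\qquad P(w)=\sum_{B\neq\emptyset\text{ sparse}}\lambda(B)w^B.
\]
Then $\kappa_V(C)$ is the coefficient of $w^C$ in $\log G_V$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. We have $\|P-\sum_C\Lambda_Cw^C\|\le D$ and $\|P\|\le2^kK+D$.

Say that two subsets of $T$ \emph{clash} if a site of one is equal to, or is a neighbour of, a site of the other. Let $\Gamma$ be the sum of $\lambda(B)\lambda(B')$ over the ordered pairs of clashing sparse sets. A simple set and its neighbours cover at most $3k$ sites, so
\[
\Gamma\le(3k+2)D\|P\|.
\]
Expand $e^P$ as a sum over tuples of sparse sets. By \eqref{eq:id}, the tuples without a clash add up to $G_Z$. Hence $\|e^P-G_Z\|\le\Gamma e^{\|P\|}$. In the product $G_UG_V$, the pairs without a clash also add up to $G_Z$. We bound the other pairs by using $r_U,r_V\le r_Z$, expanding $r_Z$ over partitions, and choosing two clashing blocks. This gives $\|G_UG_V-G_Z\|\le\Gamma e^{2\|P\|}$.

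Suppose that the lemma is false. Take a sequence of instances with $D\to0$ and $\kappa_V(C_0)<-\theta$ for a fixed $C_0$. The coefficients of $G_U$ and $G_V$ lie in $[0,e^{\|P\|}]$. Along a subsequence they all converge, as do the $\Lambda_C$. The limits $G$ and $H$ of $G_U$ and $G_V$ are power series with nonnegative coefficients and constant term $1$, and
\[
G(w)H(w)=\exp\Big(\sum_C\Lambda_Cw^C\Big).
\]
We conclude by Raikov's argument; see \citep{teicher} for the multivariate Poisson law. The coefficients of $G$ and $H$ are at most those of $GH$. So both are entire, and they have no zero. Write $H=e^h$ with $h(0)=0$. Then $\operatorname{Re}h(w)\le\sum_C\Lambda_C|w^C|$. By the Borel--Carath\'eodory inequality, $h$ is affine in each variable, that is, $h=\sum_Ch_Cw^C$. Take $w_j=\rho>0$ for $j\in C_0$ and $w_j=0$ otherwise. Since $H\geq1$ there, letting $\rho\to\infty$ gives $h_{C_0}\geq0$. But $h_{C_0}=\lim\kappa_V(C_0)\le-\theta$, a contradiction.
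\end{proof}

The \emph{trivial design} is $T_j=\{s_j\}$, with $f=0$. For it we identify $T$ with $[k]$, so that $R_W=r_W$.

\begin{prop}\label{prop:pos}
For the trivial design, $0\le\kappa_V(C;x)\le\lambda(C;x)$ for all $C\neq\emptyset$ and a.e.\ $x\in\R^k$.
\end{prop}

\begin{proof}
Cumulants add under the convolution in \eqref{eq:id}, so $\kappa_U(C)+\kappa_V(C)=\lambda(C)$. By symmetry it suffices to prove the lower bound.

Let $\psi\geq0$ be continuous with support in a cube $I$. For each $m$, take a design and a vector $f$ from Lemma \ref{lem:split} with $\eta=1/m$, and mark the corresponding quantities by a superscript $m$. By Fubini's theorem, we may choose $f$ so that \eqref{eq:id} holds at $x+f$ for a.e.\ $x$, and so that the finite values among the $\log V(t)-f_t$ are a.s.\ distinct. By \eqref{eq:id}, $|\kappa_V^m(C)|$ is bounded on $I$ by a constant depending only on $k$ and $K$. The set $\{x\in I:D^m(x)>\eta_0\}$ has measure at most $1/(m\eta_0)$. As $\theta$ is arbitrary in Lemma \ref{lem:raikov},
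\begin{equation}\label{eq:liminf}
\liminf_{m\to\infty}\int\psi(x)\,\kappa_V^m(C;x)\,dx\geq0.
\end{equation}

Let $M_j^m=\max_{t\in T_j}\{\log V(t)-f_t\}$, attained at $\tau_j^m$, and let $F^m$ be the distribution function of $M^m$. By Lemma \ref{lem:dom}, $M_j^m\to\log V(s_j)$ a.s. Moreover, a.s.\ on $\{V(s_j)>0\}$ and for large $m$, the label at $\tau_j^m$ is in $A_j$ if and only if the label at $s_j$ is. The monotone functions $F^m$ converge to the continuous positive function $F_V$, hence uniformly on $I$.

Fix a partition $\pi$ of $C$, and take an independent copy of $V$ for each block $C'$. Let $\mathcal E_{C'}^m(x)$ be the event that this copy has its label at $\tau_j^m$ in $A_j$ for $j\in C'$, and satisfies $M_j^m\le x_j$ for $j\notin C'$. By the definition of $R_V^m$,
\[
\int\psi\prod_{C'\in\pi}R_V^m(C';x)\,dx=\E\int\frac{\psi(x)}{F^m(x)^{|\pi|}}\prod_{C'\in\pi}\one_{\mathcal E^m_{C'}(x)}\ dx_{[k]\setminus C},
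\]
where on the right, for $j\in C'$, $x_j$ is the value of $M_j^m$ for the copy attached to $C'$. The integrand is bounded and supported in $I$. It converges a.e., because independent copies have no tie at a positive value. The limit is the same expression for the trivial design. Summing over $\pi$ as in \eqref{eq:kappa} and using \eqref{eq:liminf}, we get $\int\psi\,\kappa_V(C)\,dx\geq0$.
\end{proof}

\subsection{The component $Y$ goes to one side}

\begin{lemma}\label{lem:side}
Possibly after exchanging $U$ and $V$, $\PP\{V(s)>0,\ L_s(V)=\dagger\}=0$ for all $s$.
\end{lemma}

\begin{proof}
We may assume that $a<1$. Fix a segment $[s,t]$, and let $S$ be the set of its points with rational barycentric coordinates.

\emph{Step 1: a crossing creates a convex corner.} Let $Y_1,Y_2$ be independent copies of $Y$, and let $\Delta=Y_1-Y_2$ on the segment. A function with one-sided derivatives has at most countably many corners. By independence, a.s.\ $\Delta$ vanishes at no corner of $Y_1$ or $Y_2$, and at no endpoint. Next we argue as in \citep{bulinskaya}. The variables $\Delta(r)$ have a common bounded density, so by Fatou's lemma
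\[
\liminf_{y\to0}y^{-1}\operatorname{Leb}\{r:|\Delta(r)|\le y\}<\infty\quad\text{a.s.}
\]
A zero of $\Delta$ with zero derivative would make this limit infinite. Hence, a.s., either $\Delta$ has no zero, or at some point the right derivative of $Y_1\vee Y_2$ exceeds the left one.

\emph{Step 2.} Call a field \emph{bare} on $[s,t]$ if its infimum over $S$ is positive and all its labels on $S$ equal $\dagger$. We claim that, almost surely,
\begin{equation}\label{eq:bare}
\text{if $U\vee V$ is bare, then one of $U,V$ is bare and exceeds the other on $S$.}
\end{equation}
Let $Z_i=X_i\vee Y_i$, $i=1,2$, be independent copies of $Z$. If $Z_1\vee Z_2$ is bare, it equals $Y_1\vee Y_2$ on $S$. By Step 1, either it has a convex corner, or one $Z_i$ is bare and exceeds the other on $S$. By Lemma \ref{lem:dom}, the law of $(U\vee y,V\vee y)$ is dominated by a multiple of that of $(Z_1\vee y,Z_2\vee y)$, for every $y>0$. So the same alternative holds for $(U,V)$. A convex corner is excluded by $H_2$, because $U\vee V\eqd Z$ and $Z=Y$ on $S$ when $Z$ is bare. This proves \eqref{eq:bare}.

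\emph{Step 3.} Let $\Sigma_W\subset(0,\infty)^2$ be the support of the law of $(W(s),W(t))$ on the event that $W$ is bare. By $H_1$, and since $X$ is uniformly small on $S$ with positive probability, $\Sigma_Z=(0,\infty)^2$. So $\Sigma_U\cup\Sigma_V=(0,\infty)^2$ by \eqref{eq:bare}.

Say that two points $y,y'$ \emph{cross} if $(y_1-y_1')(y_2-y_2')<0$. If $U$ and $V$ are both bare, so is $U\vee V$. By \eqref{eq:bare} and independence, no point of $\Sigma_U$ crosses a point of $\Sigma_V$. Let $y\in\Sigma_U$, and let $y'$ be any point. Some $y''$ crosses both. Then $y''\notin\Sigma_V$, hence $y''\in\Sigma_U$, hence $y'\notin\Sigma_V$. Therefore exactly one of $U$ and $V$ is bare on $[s,t]$ with positive probability. We call it the owner of the segment. It also owns every subsegment with endpoints in $S$.

Finally, let $W\in\{U,V\}$ satisfy $\PP\{W(s)>0,\ L_s(W)=\dagger\}>0$. By Lemma \ref{lem:dom}(a,b), $W$ owns $[s,s']$ for some $s'\in S$ close to $s$. So it is the owner of $[s,t]$. The same holds at $t$. As $s$ and $t$ are arbitrary, only one factor can show the label $\dagger$.
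\end{proof}

\subsection{End of the proof}
Let $V$ be as in Lemma \ref{lem:side}. It suffices to show that $V$ is a thinning of $X$, since the law of $U$ then follows from $F_U=F_Z/F_V$.

For a finite set $T$, consider the functions $p\in L^\infty(\mu)$, $0\le p\le1$, such that $V\eqd X_p$ on $T$. By \eqref{eq:thin} they form a weak$^*$ compact set, which decreases as $T$ grows. So it suffices to find one $p$ for each $T=\{s_1,\dots,s_k\}$, $k\geq2$. We use the trivial design.

\medskip
\emph{Models $\mathbf{M_2}$ and $\mathbf{M_3}$.} Since $V$ does not show $\dagger$, the condition $V\in E_C$ is void. Hence the mixed derivative $\partial_CF_V$, in the sense of distributions, is the locally bounded function $F_Vr_V(C)$. The chain rule, justified by mollification, gives $\partial_C\log F_V=\kappa_V(C)$. Also $\partial_C\log F_X=\lambda(C)$, where $F_X$ is the distribution function of $\log X_T$.

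By Proposition \ref{prop:pos}, all the mixed derivatives of $\log F_V$ and of $\log(F_X/F_V)$ are nonnegative. Both functions tend to $0$ at $+\infty$. So all positive powers of $F_V$ and of $F_X/F_V$ are distribution functions on $[-\infty,\infty)^k$. By \citep{balkema}, see also \citep[Proposition 5.8]{resnick}, such a function has the form $x\mapsto\exp(-m\{y:y\not\le x\})$ for a unique measure $m$ on $[-\infty,\infty)^k\setminus\{-\infty\}$. The two measures add up to the image of $\mu$ under $\varphi\mapsto\log\varphi_T$. The density of the first one with respect to this image, evaluated at $\log\varphi_T$, is the required $p$.

\medskip
\emph{Model $\mathbf{M_1}$.} Here $X_T$ need not have a density, and we use the labels instead. On $\{V(s_j)>0\}$, let $\varphi_j=L_{s_j}(V)$. By Lemma \ref{lem:dom}(c) we may write
\[
\PP\{\varphi_j\in d\varphi,\ \log V(s_i)\le x_i\text{ for }i\neq j\}=N_j(\varphi,x)\,\mu(d\varphi),
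\]
with the convention $x_j=\log\varphi(s_j)$. The function $N_j$ is right-continuous in the other coordinates of $x$, and it vanishes unless $x\geq\log\varphi_T$.

Take $A_1,A_2$ disjoint and the other $A_j$ empty. Then $\lambda(\{1,2\})=0$, so Proposition \ref{prop:pos} gives $r_V(\{1,2\})=r_V(\{1\})\,r_V(\{2\})$ a.e. Multiply by $F_V$, integrate over $(x_1,x_2)$, and let $A_1,A_2$ run over a countable generating algebra. For a.e.\ $(x_3,\dots,x_k)$ we obtain, as measures on $\{\varphi\neq\varphi'\}$,
\[
\PP\{\varphi_1\in d\varphi,\ \varphi_2\in d\varphi',\ \log V(s_i)\le x_i\text{ for }i\geq3\}=\frac{N_1(\varphi,x)N_2(\varphi',x)}{F_V(x)}\,\mu(d\varphi)\,\mu(d\varphi'),
\]
where $x_1=\log\varphi(s_1)$ and $x_2=\log\varphi'(s_2)$.

When $x_2>\log\varphi(s_2)$, the restriction $\varphi'\neq\varphi$ is automatic. Integrating over the $\varphi'$ with $\log\varphi'(s_2)\in dx_2$ therefore gives, for $\mu$-a.e.\ $\varphi$,
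\[
d_{x_2}N_1(\varphi,x)=\frac{N_1(\varphi,x)}{F_V(x)}\,d_{x_2}F_V(x)\qquad\text{on }\{x_2>\log\varphi(s_2)\}.
\]
The function $\log F_V$ is locally Lipschitz, since its increments in each coordinate are dominated by those of $\log F_Z$. So $N_1/F_V$ is constant in $x_2$ on this half-line. For $\mu$-a.e.\ $\varphi$, this holds on a countable dense set of values of $(x_3,\dots,x_k)$, and then for all values by right-continuity. The same argument applies to every pair of indices. Hence
\begin{equation}\label{eq:N}
N_j(\varphi,x)=p_j(\varphi)\,F_V(x)\,\one\{x\geq\log\varphi_T\}
\end{equation}
for some functions $p_j\geq0$. At $x=\log\varphi_T$, Lemma \ref{lem:dom}(c) shows that
\[
p_j(\varphi)F_V(\log\varphi_T)\,\mu(d\varphi)=\PP\{\varphi_1=\dots=\varphi_k\in d\varphi\}.
\]
So $p_j=p$ does not depend on $j$. Since $r_V(\{1\})\le\lambda(\{1\})$ for every $A_1$, we have $p\le1$. By \eqref{eq:N}, the locally Lipschitz functions $\log F_V(x)$ and $-\int p\,\one\{\log\varphi_T\not\le x\}\,d\mu$ have the same first derivatives. Both tend to $0$ at $+\infty$, so they are equal. This proves Theorem \ref{thm:main}. \qed

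\section{Two counterexamples}\label{sec:ex}

The proof uses arbitrarily many sites. This cannot be avoided: the conclusion fails for the law of $X$ on a fixed network of stations, as the following elementary perturbation shows.

\begin{prop}\label{prop:finite}
Let $F$ be a max-stable distribution function in $k\geq2$ variables. Assume that $\log F$ is $C^k$ near a point $z^0$ at which its first derivatives are positive. Then $F=F_+F_-$, where $F_\pm$ are distribution functions with the margins of $F^{1/2}$, and $F_+$ is not max-id.
\end{prop}

The assumption holds at any $k\geq2$ sites in $\mathbf{M_2}$ and $\mathbf{M_3}$, and at any two sites for the Smith process.

\begin{proof}
Let $h=\frac12\log F$. Its mixed derivatives are nonnegative. Choose $b$ with
\[
\partial_{[k]}h<b<\partial_{[k]}h+\prod_j\partial_jh
\]
on a closed ball around $z^0$. Let $\zeta$ be smooth, with values in $[0,1]$, supported inside this ball and equal to $1$ near $z^0$. Put
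\[
\psi(z)=bn^{-k}\zeta(z)\prod_j\sin(nz_j),\qquad F_\pm=e^{h\pm\psi}.
\]
Then $\partial_{[k]}\psi=b\zeta\prod_j\cos(nz_j)+O(1/n)$, and the other mixed derivatives of $\psi$ are $O(1/n)$. On the ball,
\[
\partial_{[k]}F_\pm/F_\pm\geq\partial_{[k]}h+\prod_j\partial_jh-b-O(1/n),
\]
which is positive for large $n$. Since $F_\pm-F^{1/2}$ is $C^k$ and supported inside the ball, $F_\pm$ are distribution functions with the stated margins. Finally $\partial_{[k]}\log F_+<0$ at the points near $z^0$ where the product of cosines is $-1$. So $F_+$ is not max-id.
\end{proof}

\begin{remark}\label{rem:levy}
Some restriction on the storms is also needed, even for continuous stationary isotropic processes. We adapt an example of \citet{levy}. Let $q(w)=1+w-\eta w^2+w^3+w^4$. For small $\eta>0$, the polynomials $q^2$, $q^3$ and $q+q^2/2$ have nonnegative coefficients, and so has $e^q$.

Let $\mu_n$ be the intensity of the maximum of a Smith storm and $n-1$ companions, whose parameters $(\log u,R)$ are independent standard Gaussian perturbations of its own. Up to a scale factor, $\mu=\mu_1+\mu_3+\mu_4$ defines a continuous stationary isotropic max-stable process. Let $m$ be a small multiple of the restriction of $\mu_1$ to a compact box of parameters, and let $m^n$ be the image of $m^{\otimes n}$ under the maximum. Then $m+m^3+m^4\le\mu$.

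After normalization, $\exp(m-\eta m^2+m^3+m^4)$ is the law of a field. This field is a factor, the other factor being the max-id field with intensity $\mu-m+\eta m^2-m^3-m^4\geq0$. It is not max-id, because $m^2$ is singular with respect to $m+m^3+m^4$. Indeed, in a maximum of Smith storms with non-collinear centres, at least three storms are visible.
\end{remark}

\section{Conclusion}

We have found all the decompositions into two independent fields of the max-stable models $\mathbf{M_1}$--$\mathbf{M_3}$, and of their max-mixtures with a field satisfying $H_1$--$H_3$. For these max-mixtures, $aX$ is the greatest max-id factor of $Z$. The mixing coefficient is therefore determined by the law of the field, without reference to a parametric family. It does not change if the max-stable component is allowed to be any max-id process of maximal weight, such as those of \citep{hot}. These are statements about the whole field, and Proposition \ref{prop:finite} shows that a finite network admits other decompositions.

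We do not know whether Theorem \ref{thm:main} holds for the Brown--Resnick process with variogram $\|h\|^\tau$, $\tau<2$. Its storms have neither a slope nor a readable scale, so neither of our two ways of separating storms within a cluster applies. The case of a rough component $Y$, such as an inverted extremal-$t$ process with exponential correlation, is not settled here either.

\section*{Appendix A.}

\noindent\emph{Proof of Lemma \ref{lem:split}.} Fix disjoint closed balls centred at the $s_j$. All the clusters that we construct lie in these balls. Constants $K$ may depend on $I$, on the balls and on the model, but not on the design. In $\mathbf{M_2}$ and $\mathbf{M_3}$ we use \eqref{eq:cm}, with $e_j$ equal to $1$ on the $j$th ball and to $0$ on the others. Let $\gamma_C$ be the density of $\xi_C$. Let $\Xi$ be the supremum of $|\varepsilon^\perp|$ over the balls, which has finite exponential moments of all orders.

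\medskip
\emph{Model $\mathbf{M_1}$.} A storm has the same label at all sites and the $A_j$ are disjoint, so $\lambda(B)=0$ unless $B$ is a singleton. By the homogeneity of $\mu$, $\lambda(\{t\};z)\le e^{-z_t}$ and, for $t\in T_j$,
\[
\lambda(\{t\};x+f)\le e^{-x_j-f_t}\,\mu\{\varphi(t)>1,\ t\text{ maximizes }\log\varphi-f\text{ on }T_j\}.
\]
Let $T_j$ be a small regular $n$-gon centred at $s_j$. There are no ties, so by isotropy the last measure tends to $n^{-1}\mu\{\max_{T_j}\varphi>1\}$ as $f\to0$. Thus $\Lambda_C\le K$ and $D\le K/n$ on $I$, for all $f$ close to $0$. It remains to take $n$ large.

\medskip
\emph{Model $\mathbf{M_2}$.} A storm has the same label wherever it is positive, so $\lambda(B)=0$ unless $B$ is simple. For simple $B$, the condition $\varphi\in E_B$ is void. Then $\lambda(B;\cdot)$ is a mixture, over $u$ and $R$, of transformed nondegenerate Gaussian densities times conditional orthant probabilities. It is continuous by dominated convergence. We take the same polygons as above. By continuity, it suffices to prove the bounds at $f=0$.

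We treat the TEG process and keep the exponent $v$; for the extremal-$t$ process, omit $R$. Let $\tau_j$ maximize $\varepsilon$ on $T_j\cap(R+\mathcal A)$, when this set is not empty. It is a.s.\ unique, and it depends only on $(\varepsilon^\perp,R)$. The maximum equals $\xi_j+m_j$, with $m_j=\varepsilon^\perp(\tau_j)$. Put $y_j=(e^{x_j}/cu)^{1/v}$. Given $(\varepsilon^\perp,R)$, the vector $(\max_{T_j}\log\varphi)_{j\in C}$ has intensity
\[
a\int_0^\infty\gamma_C(y_C-m_C)\prod_{j\in C}\frac{y_j}{v}\ \frac{du}{u^2}\le K(1+\Xi)^{v+k},\qquad x\in I,
\]
as the substitution $\rho=u^{-1/v}$ shows. Only a bounded set of centres $R$ contributes, so $\Lambda_C\le K$. For $t\in T_j$, rotation invariance gives $\int\PP(\tau_j=t)\,dR\le K/n$. By the Cauchy--Schwarz inequality,
\[
\sum_{B\ni t,\ B\text{ simple}}\lambda(B)\le K\int\E\big[(1+\Xi)^{v+k}\one\{\tau_j=t\}\big]\,dR\le Kn^{-1/2}.
\]
So $D\le Kn^{-1/2}$ on $I$.

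\medskip
\emph{Model $\mathbf{M_3}$.} For every $B$, $\log\varphi_B$ has a continuous density under $\mu$, and the condition $\varphi\in E_B$ is void. The labels do not separate the storms here, and we use their slopes.

Fix a unit vector $\mathbf e$. The mean-square derivative of $\log Q$ at $s_j$ in the direction $\mathbf e$ is a nondegenerate Gaussian variable. Let $q_{j1}<\dots<q_{j,n-1}$ be its quantiles of orders $1/n,\dots,(n-1)/n$. Put $t_{ji}=s_j+i\delta\mathbf e$, and define $f^0$ by
\[
f^0(t_{j1})=0,\qquad f^0(t_{j,i+1})-f^0(t_{ji})=\delta q_{ji}.
\]
Let $f$ range over the cube $\mathcal F=f^0+[-\delta^2,\delta^2]^T$. We fix $n$ and let $\delta\to0$.

Let $\tau_j$ maximize $\log Q-f$ on $T_j$. The difference quotients of $\log Q$ along $T_j$ converge in probability to the derivative at $s_j$. Hence $\PP(\tau_j=t_{ji})\to1/n$, uniformly in $f\in\mathcal F$. As before, $\tau_j$ depends only on $\varepsilon^\perp$, and $\max_{T_j}(\log\varphi-f)=\log u+\xi_j+m_j$, where $m_j$ depends only on $\varepsilon^\perp$ and $|m_j|\le\Xi+K$. Given $\varepsilon^\perp$, these maxima for $j\in C$ have intensity
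\[
a\int_0^\infty\gamma_C\big((x_j-m_j-\log u)_{j\in C}\big)\,\frac{du}{u^2}\le Ke^{\Xi},\qquad x\in I.
\]
So, for small $\delta$, $\Lambda_C\le K$ and the first term of $D$ is at most $Kn^{-1/2}$, a.e.\ on $I$.

Now let $B$ be sparse and not simple. It contains two sites $t_{ji}$ and $t_{ji'}$ with $i'\geq i+2$. For a storm counted in $\lambda(B;x+f)$, $\log\varphi$ equals $x+f$ at these two sites and does not exceed it between them. So the increment of $\log Q$ from $t_{ji}$ to $t_{j,i+1}$ is at most $\delta q_{ji}+2\delta^2$, and its increment from $t_{j,i'-1}$ to $t_{ji'}$ is at least $\delta q_{j,i'-1}-2\delta^2$. For small $\delta$, the two increments differ by at least $c_n\delta$, with $c_n>0$. Call this event $\mathcal E$.

The difference of the two increments is Gaussian, with mean $O(\delta^2)$ and variance $O(\delta^{2+\beta})$. Hence $\PP(\mathcal E)\le2\exp(-c_n'\delta^{-\beta})$. For fixed $x\in I$ and $f_{T\setminus B}$, the integral of $\lambda(B;x+f)$ over $f_B$ is at most
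\[
\mu\{\mathcal E,\ \log\varphi(t_{ji})\geq-K\}\le e^K\,\E[Q(t_{ji})\one_{\mathcal E}]\le K'\,\PP(\mathcal E)^{1/2}.
\]
The average of $\int_I\lambda(B;x+f)\,dx$ over $f\in\mathcal F$ is therefore $O(\delta^{-2|B|}\PP(\mathcal E)^{1/2})$, which tends to $0$. There are finitely many sets $B$. We choose $n$ large and then $\delta$ small. By Markov's inequality, $\int_ID\,dx\le\eta$ for at least half of the vectors $f\in\mathcal F$. \qed

\begin{thebibliography}{99}

\bibitem[Abu-Awwad et~al.(2017)]{abd17} A.~Abu-Awwad, V.~Maume-Deschamps and P.~Ribereau. Censored pairwise likelihood-based tests for mixing coefficient of spatial max-mixture models. arXiv:1712.02990, 2017.

\bibitem[Abu-Awwad et~al.(2018)]{abd18} A.~Abu-Awwad, V.~Maume-Deschamps and P.~Ribereau. A model-free selection criterion for the mixing coefficient of spatial max-mixture models. arXiv:1801.00981, 2018.

\bibitem[Ahmed et~al.(2017)]{ahmed} M.~Ahmed, V.~Maume-Deschamps, P.~Ribereau and C.~Vial. A semi-parametric estimation for max-mixture spatial processes. arXiv:1710.08120, 2017.

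\bibitem[Bacro et~al.(2016)]{bacro} J.-N. Bacro, C.~Gaetan and G.~Toulemonde. A flexible dependence model for spatial extremes. \emph{J. Statist. Plann. Inference}, 172:36--52, 2016.

\bibitem[Balkema and Resnick(1977)]{balkema} A.~A. Balkema and S.~I. Resnick. Max-infinite divisibility. \emph{J. Appl. Probab.}, 14:309--319, 1977.

\bibitem[Bulinskaya(1961)]{bulinskaya} E.~V. Bulinskaya. On the mean number of crossings of a level by a stationary Gaussian process. \emph{Theory Probab. Appl.}, 6:435--438, 1961.

\bibitem[Cram\'er(1936)]{cramer} H.~Cram\'er. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.}, 41:405--414, 1936.

\bibitem[Davison and Gholamrezaee(2012)]{davison} A.~C. Davison and M.~M. Gholamrezaee. Geostatistics of extremes. \emph{Proc. R. Soc. A}, 468:581--608, 2012.

\bibitem[de~Haan(1984)]{dehaan} L.~de~Haan. A spectral representation for max-stable processes. \emph{Ann. Probab.}, 12:1194--1204, 1984.

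\bibitem[Dombry and Eyi-Minko(2013)]{dombry} C.~Dombry and F.~Eyi-Minko. Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.}, 18(7), 2013.

\bibitem[Huser et~al.(2021)]{hot} R.~Huser, T.~Opitz and E.~Thibaud. Max-infinitely divisible models and inference for spatial extremes. \emph{Scand. J. Stat.}, 48:321--348, 2021.

\bibitem[Kabluchko et~al.(2009)]{ksh} Z.~Kabluchko, M.~Schlather and L.~de~Haan. Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.}, 37:2042--2065, 2009.

\bibitem[L\'evy(1937)]{levy} P.~L\'evy. Sur les exponentielles de polyn\^omes et sur l'arithm\'etique des produits de lois de Poisson. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 54:231--292, 1937.

\bibitem[Linnik and Ostrovskii(1977)]{linnik} Yu.~V. Linnik and I.~V. Ostrovskii. \emph{Decomposition of Random Variables and Vectors}. American Mathematical Society, 1977.

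\bibitem[Opitz(2013)]{opitz} T.~Opitz. Extremal $t$ processes: elliptical domain of attraction and a spectral representation. \emph{J. Multivariate Anal.}, 122:409--413, 2013.

\bibitem[Raikov(1938)]{raikov} D.~A. Raikov. On the decomposition of Gauss and Poisson laws. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 2:91--124, 1938.

\bibitem[Resnick(1987)]{resnick} S.~I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem[Schlather(2002)]{schlather} M.~Schlather. Models for stationary max-stable random fields. \emph{Extremes}, 5:33--44, 2002.

\bibitem[Smith(1990)]{smith} R.~L. Smith. Max-stable processes and spatial extremes. Unpublished manuscript, 1990.

\bibitem[Teicher(1954)]{teicher} H.~Teicher. On the multivariate Poisson distribution. \emph{Skand. Aktuarietidskr.}, 37:1--9, 1954.

\bibitem[Wadsworth and Tawn(2012)]{wt} J.~L. Wadsworth and J.~A. Tawn. Dependence modelling for spatial extremes. \emph{Biometrika}, 99:253--272, 2012.

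\bibitem[Wang et~al.(2012)]{wsr} Y.~Wang, S.~A. Stoev and P.~Roy. Decomposability for stable processes. \emph{Stochastic Process. Appl.}, 122:1093--1109, 2012.

\bibitem[Zempl\'eni(1987)]{zempleni} A.~Zempl\'eni. The description of the class $I_0$ in the multiplicative structure of distribution functions. In \emph{Mathematical Statistics and Probability Theory}, Vol.~A. Reidel, 1987.

\end{thebibliography}

\end{document}
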